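# A Short Proof of a Finite Sample Bound for Radius PRMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner that calls a probabilistic roadmap (PRM) must decide how many samples to draw. Shaw, Curtis, Kaelbling, Lozano-Pérez, and Roy gave a number of independent uniform samples with which a PRM of connection radius $4\alpha$ solves, with probability at least $1-\gamma$, every query that admits a path of clearance $2\alpha$. Their proof rests on the $\epsilon$-net theorem of learning theory. We prove their theorem from first principles, for any Borel free space in $\mathbb R^d$ of finite positive volume. The probabilistic step draws one extra point and estimates one probability in two ways. The geometric step uses only the convexity of balls and the connectedness of $[0,1]$. The proof also gives the smaller sample count $\frac1p\ln\frac1{p\gamma}$, where $p$ is the volume of an $\alpha$-ball divided by that of the free space.

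## 1 Introduction

When a PRM fails to return a path, the cause may be an infeasible problem or a shortage of samples. Task and Motion Planning (TAMP) systems face this ambiguity in every motion planning subproblem. A finite sample bound tells the planner when it has drawn enough samples to expect to find all passages of a given width.

Two kinds of earlier bounds set the stage. Kavraki et al. [6] treat random samples, but their bound concerns one fixed path and depends on its length. Tsao et al. [12] treat all paths of a given clearance at once, using deterministic sample sets. The main theorem of Shaw et al. [11, Theorem 1] has the advantages of both: the samples are random, and the bound does not involve path length. Its proof obtains a covering of the space from a theorem of Blumer et al. [1], which relies on double sampling and the Sauer–Shelah lemma, and which requires the VC-dimension of balls as an input. A roadmap path is then extracted from two interleaved chains of balls placed by arclength.

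This paper gives a self-contained proof of that theorem in two short steps. First, the roadmap can miss a clear path only if some large collision-free ball contains no sample. Second, if such a ball exists, one extra random point has a definite chance of landing deep inside it, where a smaller ball around the point is also empty. The latter event is exponentially unlikely, because the extra point is independent of the samples.

The proof uses no VC theory and does not subdivide the path. It also avoids the usual elementary substitute for VC theory, in which one constructs a net of the space, counts its points, and takes a union bound. The averaging idea behind the second step is classical, and Section 5 describes its sources. Our contribution is to show that this idea suffices for the whole theorem, and that it lowers the sample count.

## 2 Background and Problem Formulation

The collision-free configuration space $X_{free}\subset\mathbb R^d$, $d\ge1$, is a Borel set of finite positive volume, so that it can be sampled uniformly. We assume nothing else about it. A *query* is a pair $x_s,x_g\in X_{free}$.

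We use the radius PRM of Karaman and Frazzoli [5], as in [11]. Given a finite sample set $N\subset X_{free}$ and a query, the roadmap has vertex set $N\cup\{x_s,x_g\}$. A sample is joined to another vertex when they are within the connection radius and the segment between them lies in $X_{free}$. The PRM *solves* the query if $x_s$ and $x_g$ lie in the same component. In that case graph search returns a feasible path.

We write $B_r(x)$ for the open Euclidean ball with radius $r$ and center $x$, and set
$$
p_r=\frac{\operatorname{vol}(B_r(0))}{\operatorname{vol}(X_{free})}.
$$
This is the quantity $\mathrm P(B_r^d)$ of [11]. If $B_r(x)\subset X_{free}$, a uniform sample lands in $B_r(x)$ with probability exactly $p_r$.

## 3 Empty-Ball Bounds for Radius PRMs

In this section we define clear paths and holes, state one lemma about each, and combine the lemmas into the sample bound. Complete proofs are in the supplemental section after the references.

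**Definition 1 (Path Clearance).** A continuous path $\sigma:[0,1]\to X_{free}$ is *$\delta$-clear* if $B_\delta(\sigma(t))\subset X_{free}$ for every $t$. A query is $\delta$-clear if such a path runs from $x_s$ to $x_g$.

A path that is clear with respect to closed balls is also clear in this sense, so our results hold under either convention. The only obstruction to finding a clear path is a collision-free ball that the samples have missed.

**Definition 2 (Hole).** An *$r$-hole* is an open ball of radius $r$ contained in $X_{free}\setminus N$.

Consider a ball traveling along a clear path. If it always contains a sample, the vertices inside it always belong to a single roadmap component, and that component has no opportunity to change.

**Lemma 1 (Roadmaps without holes find clear paths).** *Let $\delta>0$. If $N$ leaves no $\delta$-hole, then the radius PRM on $N$ with connection radius $2\delta$ solves every $\delta$-clear query.*

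It remains to show that holes are unlikely. The difficulty is that the location of a hole depends on the samples. We deal with it by guessing the location at random. A guess within distance $b$ of the center of an $(a+b)$-hole is itself the center of an $a$-hole, and we guess that well with probability $p_b$.

**Lemma 2 (Random samples rarely leave holes).** *Let $N$ consist of $n$ i.i.d. uniform samples from $X_{free}$. For all $a,b>0$,*
$$
\Pr\big(N\text{ leaves an }(a+b)\text{-hole}\big)\le\frac{e^{-np_a}}{p_b}.
$$

The choice $a=b=\alpha$ gives the theorem. The assertion under condition (2) is Theorem 1 of Shaw et al. [11].

**Theorem 1 (Radius PRM Guarantee).** *Let $\alpha>0$, $\gamma\in(0,1)$, and $p=p_\alpha$. Let $N$ consist of $n$ i.i.d. uniform samples from $X_{free}$. If*
$$
n\ge\frac1p\ln\frac1{p\gamma},\tag{1}
$$
*then with probability at least $1-\gamma$, the radius PRM on $N$ with connection radius $4\alpha$ solves all $2\alpha$-clear queries simultaneously. In particular, this conclusion holds if*
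$$
n\ge\max\left\{\frac4p\log_2\frac2\gamma,\ \frac{8d}p\log_2\frac{13}p\right\}.\tag{2}
$$

The even split $a=b$ is the simplest one, but it is wasteful in high dimension. Since $p_a$ appears in the exponent of Lemma 2 and $p_b$ does not, it pays to give most of the clearance to $a$.

**Corollary 1 (Uneven split).** *Let $\delta>0$, $\gamma\in(0,1)$, and $q=p_\delta$. Let $N$ consist of $n$ i.i.d. uniform samples from $X_{free}$. If*
$$
n\ge\frac eq\left(\ln\frac1{q\gamma}+d\ln(d+1)\right),\tag{3}
$$
*then with probability at least $1-\gamma$, the radius PRM on $N$ with connection radius $2\delta$ solves all $\delta$-clear queries simultaneously.*

For $\delta=2\alpha$ we have $q=2^dp$. The leading factor $1/p$ of (1) thus becomes $e/(2^dp)$, at the cost of a larger logarithmic factor.

## 4 Bound Comparison in a Narrow Passageway Problem

To illustrate the size of these bounds, we evaluate them on the hallway problem of [11]. Two unit cubes are joined by a corridor of length $1$ and cross-section $[-\delta,\delta]^{d-1}$, so $\operatorname{vol}(X_{free})=2+(2\delta)^{d-1}$. Shaw et al. also give a numerical algorithm that refines (2), and we quote its output from their Table 1. The other columns are evaluations of formulas and involve no simulation.

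**Table 1.** Sample counts, to three significant figures, for $\delta=2\alpha=0.25$ and $\gamma=0.01$.

| $d$ | Eq. (2) | Numerical algorithm [11] | Eq. (1) | Eq. (3) |
|---|---|---|---|---|
| 2 | $7.64\times10^3$ | $4.53\times10^3$ | $435$ | $324$ |
| 4 | $8.18\times10^5$ | $3.45\times10^5$ | $2.13\times10^4$ | $4.72\times10^3$ |
| 6 | $1.01\times10^8$ | $3.67\times10^7$ | $1.66\times10^6$ | $1.04\times10^5$ |

These are still worst-case counts. The simulations in [11] show that a particular query can need far fewer samples.

## 5 Related Work

Finite sample analyses of PRMs commonly place a chain of balls along a clear path and connect samples in consecutive balls [6, 11, 12]. Lemma 1 takes from this work the observation that points in a common collision-free ball can be joined. It replaces the explicit chain by the textbook fact that a locally constant function on an interval is constant. There is then no spacing to choose, and the path need not have finite length. It also suffices to have a sample within $2\alpha$ of each point of the path, where [11] asks for one within $\alpha$.

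The only proof of the guarantee under (2) that we know in the literature is that of Shaw et al. It passes through the claim that $N$ is likely to be an $\alpha$-net of all of $X_{free}$ [11, Lemma 2]. We neither use nor prove that claim, which needs a regularity assumption near the boundary. To see this, fix $\alpha<1/4$ and attach to a unit square a dead-end corridor of length $1$ and width $w$. As $w\to0$, the right side of (2) stays bounded, while the probability of a sample within $\alpha$ of the corridor's end tends to zero. Holes lie inside $X_{free}$ by definition, so this issue does not arise for them.

Outside motion planning, random coverings are often analyzed by a packing argument. Examples include Cuevas and Rodríguez-Casal [4], Chazal et al. [2, Theorem 3.3], and Reznikov and Saff [8, Theorem 2.1]. Conti et al. [3, Lemma 18] state a two-radius version for finite point clouds that is close in form to our Lemma 2. This argument could also replace the VC theory in [11], and it is the simplest alternative we know. One selects a maximal $b$-separated set of possible hole centers, shows that it is a $b$-net of those centers, bounds its size using disjoint balls of radius $b/2$, and takes a union bound. The result is $e^{-np_a}/p_{b/2}$. Our proof has no such set to construct or count, and its bound is smaller by a factor of $2^d$.

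The closest precedent for our probabilistic step is due to Kavraki, Latombe, Motwani, and Raghavan [7]. Under a visibility assumption, they bound the expected volume that no sample sees and conclude that this volume is probably small. Computing the expected volume of a random set point by point goes back at least to Robbins [9]. Lemma 2 is the same first-moment computation, applied to the set of centers of $a$-holes. A single $(a+b)$-hole forces that set to have relative volume at least $p_b$, so a bound on its volume yields a guarantee for every clear query. Passing from an almost-covering to a covering by enlarging the radius is also an old idea, used by Rogers [10].

## 6 Conclusion

We proved the radius PRM guarantee of Shaw et al. from two facts: a roadmap without holes finds every clear path, and a hole can be detected by one extra random point. The proof keeps their clearance and connection radius, and it lowers the sufficient number of samples to $\frac1p\ln\frac1{p\gamma}$. Our results concern radius PRMs with independent uniform samples. Bounds for $K$-nearest neighbor PRMs, and bounds that exploit passages that are narrow in only a few directions, are not addressed here.

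## References

1. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM 36(4), 929–965 (1989)
2. Chazal, F., Glisse, M., Labruère, C., Michel, B.: Optimal rates of convergence for persistence diagrams in topological data analysis. arXiv:1305.6239 (2013)
3. Conti, F., Mosig García, E., Quercioli, N.: Homology inference via the Flood complex with random landmarks. arXiv:2612.30495 (2026)
4. Cuevas, A., Rodríguez-Casal, A.: On boundary estimation. Adv. Appl. Probab. 36(2), 340–354 (2004)
5. Karaman, S., Frazzoli, E.: Sampling-based algorithms for optimal motion planning. Int. J. Robotics Research 30(7), 846–894 (2011)
6. Kavraki, L.E., Kolountzakis, M.N., Latombe, J.-C.: Analysis of probabilistic roadmaps for path planning. IEEE Trans. Robotics and Automation 14(1), 166–171 (1998)
7. Kavraki, L.E., Latombe, J.-C., Motwani, R., Raghavan, P.: Randomized query processing in robot path planning. J. Comput. Syst. Sci. 57(1), 50–60 (1998)
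8. Reznikov, A., Saff, E.B.: The covering radius of randomly distributed points on a manifold. arXiv:1504.03029 (2015)
9. Robbins, H.E.: On the measure of a random set. Ann. Math. Statist. 15(1), 70–74 (1944)
10. Rogers, C.A.: A note on coverings. Mathematika 4, 1–6 (1957)
11. Shaw, S., Curtis, A., Kaelbling, L.P., Lozano-Pérez, T., Roy, N.: Towards practical finite sample bounds for motion planning in TAMP. arXiv:2407.17394 (2024)
12. Tsao, M., Solovey, K., Pavone, M.: Sample complexity of probabilistic roadmaps via $\epsilon$-nets. arXiv:1909.06363 (2019)

## Supplemental Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof (Lemma 1).* Let $\sigma$ be a $\delta$-clear path from $x_s$ to $x_g$. For each $t$, the ball $B_\delta(\sigma(t))$ lies in $X_{free}$ and is not a hole, so it contains a sample $v_t$. The ball is convex and any two of its points are less than $2\delta$ apart, so $v_t$ is adjacent to every other vertex in it. Hence all vertices in the ball lie in one roadmap component $c(t)$.

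By continuity, the strict inequality $\|v_t-\sigma(t')\|<\delta$ holds for all $t'$ near $t$, and then $c(t')=c(t)$. Thus $c$ is locally constant on $[0,1]$, and therefore constant. Since $x_s\in c(0)$ and $x_g\in c(1)$, the query is solved. $\blacksquare$

*Proof (Lemma 2).* Let $H$ be the event that $N$ leaves an $(a+b)$-hole. Draw one more uniform point $y\in X_{free}$, independent of $N$ and not added to it. Let $A$ be the event that $B_a(y)$ is a hole.

First fix $y$. If $B_a(y)\not\subset X_{free}$, then $A$ cannot occur. Otherwise, all $n$ samples miss this ball with probability $(1-p_a)^n\le e^{-np_a}$.

Now fix $N$ instead, and suppose that it leaves a hole $B_{a+b}(x)$. The point $y$ lands in $B_b(x)\subset X_{free}$ with probability $p_b$. When it does, $B_a(y)\subset B_{a+b}(x)$, so $A$ occurs.

Averaging the two estimates over $y$ and over $N$, respectively, gives
$$
p_b\Pr(H)\le\Pr(A)\le e^{-np_a}.\qquad\blacksquare
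$$

*Measurability.* Write $v_1,\dots,v_n$ for the samples. The ball $B_r(y)$ is a hole exactly when $\operatorname{dist}(y,\mathbb R^d\setminus X_{free})\ge r$ and $\|y-v_i\|\ge r$ for all $i$. These conditions define a closed set of tuples $(y,v_1,\dots,v_n)$. The event $A$ is given by such a set, and $H$ by a projection of one, which is a countable union of compact sets. Both are therefore Borel.

### A.2 Proofs of Theorem 1 and Corollary 1

*Proof (Theorem 1).* By Lemma 2 with $a=b=\alpha$, a $2\alpha$-hole exists with probability at most $e^{-np}/p$, which is at most $\gamma$ under (1). When there is no such hole, Lemma 1 with $\delta=2\alpha$ shows that every $2\alpha$-clear query is solved.

Now assume (2). If $p>1$, no $\alpha$-ball fits in $X_{free}$, so there are no $2\alpha$-clear queries. If $p\le1$, we bound the maximum in (2) below by the mean of its two entries:
$$
np\ge2\log_2\frac2\gamma+4d\log_2\frac{13}p\ge\ln\frac1\gamma+\ln\frac1p.
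$$
This is (1). $\blacksquare$

*Proof (Corollary 1).* Take $a=\frac{d}{d+1}\delta$ and $b=\frac1{d+1}\delta$. Then $p_a=q(1+1/d)^{-d}\ge q/e$ and $p_b=q(d+1)^{-d}$. By Lemma 2, a $\delta$-hole exists with probability at most $(d+1)^d\,e^{-nq/e}/q$, which is at most $\gamma$ under (3). Lemma 1 completes the proof. $\blacksquare$
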